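# Kidney Exchange Pricing by Splitting Walks: A Short Proof for L ≤ K + 2 and an Exact Algorithm for Longer Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kidney exchanges arrange transplants in cycles of at most $K$ pairs and in chains of at most $L$ nodes, counting the donor who starts the chain. Clearing them by branch-and-price requires finding a cycle or chain of positive reduced cost. Glorie et al. (2014) stated that a Bellman–Ford algorithm does so for all $K$ and $L$ when reduced costs are sums of arc weights. Plaut et al. (2016b) showed that this is false, so the statement cannot be proved at full strength. For arc-additive reduced costs, we prove it when $L\le K+2$, using one short lemma for both cycles and chains, and we show that it fails for every other pair of limits. The same lemma validates an amended algorithm for all $K$ and $L$. On a graph with node set $N$ and arc set $A$, that algorithm takes time $O(K|N||A|+64^dL|A|)$, where $d=\max\{0,L-K-2\}$. Under the exponential time hypothesis, the dependence on $d$ cannot be made subexponential.

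*Keywords:* kidney exchange; branch-and-price; pricing; Bellman–Ford method; representative families

## 1. Introduction

In a barter market, participants pay for goods with other goods. Kidney exchange is a prominent example: a patient whose willing donor is incompatible trades that donor's kidney for a compatible one. Trades form cycles of patient–donor pairs, or chains that begin with an unspecified donor, who has no intended recipient. Programs limit the lengths of cycles and chains to $K$ and $L$, respectively.

Abraham et al. (2007) clear such markets by branch-and-price, with one column for each feasible cycle or chain. The pricing problem is to find a column of positive reduced cost, or to establish that there is none. Glorie et al. (2014) proposed a Bellman–Ford algorithm for the case in which reduced costs are sums of arc weights. Their main result (Theorem 2) asserts that the algorithm is exact for all $K$ and $L$. Their Corollary 1 gives the running time $O(\max\{K,L\}|N||A|)$. They prove the theorem for cycles and assert that chains can be handled in the same way.

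**That theorem is false as stated.** A walk from an unspecified donor can owe its positive weight to a loop that is too long to be a feasible cycle. Plaut et al. (2016a) detected the error and modified the recursion to forbid repeated nodes. The modified labels need not be optimal, so a separate argument is required to show that some positive cycle survives. For chains, that argument implicitly takes the two limits to be equal. Plaut et al. (2016b) pointed this out, refuted both algorithms, and proved that pricing is NP-hard.

Later approaches to chains include color coding and relaxations (Pansart et al. 2022) and label-correcting methods (Petris et al. 2024). Arslan et al. (2024) give conditions under which pricing is polynomial. We have not compared their conditions with ours in detail, and we claim no priority for tractability when $L\le K+2$. For cycles alone, Karczmarz and Sankowski (2021) obtain the bound $O(|N||A|\log^2|N|)$.

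Because the full statement is unavailable, we determine how much of it is true and repair the rest. With arc-additive reduced costs, our results are these.

1. The theorem and corollary of Glorie et al. hold when $L\le K+2$. This range contains both settings of their experiments, $(K,L)=(3,3)$ and $(4,6)$. The proof leaves the recursion unchanged and handles cycles and chains in a single step.
2. Their theorem fails for every $K\ge1$ and $L\ge K+3$.
3. An amended algorithm satisfies the conclusion of their theorem for all $K$ and $L$. It meets their time bound whenever $L\le K+2+\frac16\log_2|N|$.
4. Under the exponential time hypothesis (ETH), no pricing algorithm runs in time $2^{o(d)}|N|^{O(1)}$, where $d=\max\{0,L-K-2\}$.

Cutting a walk at a repeated node is a classical device, and it underlies the cycle argument of Glorie et al. Our simplification is to isolate the one condition under which it works for both kinds of column. Results 2 and 4 adapt constructions of Plaut et al. (2016b). Result 3 uses the method of representative families (Lovász 1977, Marx 2009, Fomin et al. 2016), with Vandermonde vectors as in Brand et al. (2018). Tian and Xiao (2026) apply representative families to the clearing problem itself. What we add is that only $2d$ positions of a chain need to be tracked, however long the chain is. We have not seen this bound in terms of $L-K$ elsewhere.

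We set up the model in §2. The short proof is in §§3.1–3.2 and the amended algorithm in §3.3. The negative results are in §4, and §5 sums up.

## 2. A Kidney Exchange Pricing Model

### 2.1. Problem Definition

**Definition 1.** An *exchange graph* is a loopless directed graph $D=(N,A)$ whose nodes are partitioned into unspecified donors $N_U$ and pairs $N_S$. No arc enters $N_U$.

**Definition 2.** Let $K\ge1$ and $L\ge2$. A *column* is a simple cycle with at most $K$ arcs, or a *chain*: a simple path that starts in $N_U$ and has between $1$ and $L-1$ arcs.

Each arc $a$ has a real weight $\pi_a$. The weight $\pi(W)$ of a walk $W$ is the sum of its arc weights, counted with multiplicity, and $W$ is *positive* if $\pi(W)>0$. We write $W\cdot v$ for $W$ extended by an arc to $v$.

**Definition 3.** The *pricing problem* is to find a positive column or report that none exists.

Running times count arithmetic operations and comparisons. When bounding them, we delete isolated nodes and lower $K$ and $L$ to at most $|N|$. This changes no column, does not increase $d$, and ensures $K,L\le|N|\le2|A|$.

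### 2.2. Reduced Costs

A reduced cost is a linear combination of a column's objective and constraint coefficients. It is therefore a sum of arc weights whenever each of those coefficients is one. Glorie et al. assume this for the objective and the side constraints. For the remaining constraints it is automatic:

- A column uses $v\in N_S$ exactly when one of its arcs enters $v$.
- It uses $v\in N_U$ exactly when one of its arcs leaves $v$.
- The coefficient in a constraint that enforces an arc is the indicator of that arc.

Thus $\pi(c)$ can be taken to be the reduced cost of $c$. The dual value of an unspecified donor is charged to its outgoing arcs, as in Plaut et al. (2016b). If a model admits a lone donor as a column, such columns can be inspected directly.

## 3. Solution Approach

### 3.1. Splitting Walks

**Definition 4.** A *candidate* is a walk with at least one arc that either is closed and has at most $K$ arcs, or starts in $N_U$ and has at most $L-1$ arcs. It is *local* if any two visits to the same node are at most $K$ arcs apart.

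**Definition 5.** Let $W=\langle n_0,\dots,n_k\rangle$ have $n_i=n_j$, where $i<j$ and $(i,j)\ne(0,k)$. To *split* $W$ is to replace it by the loop $\langle n_i,\dots,n_j\rangle$ and the remainder $\langle n_0,\dots,n_i,n_{j+1},\dots,n_k\rangle$. Both are shorter than $W$. Split repeatedly, in any order, until no split is possible, and let $S(W)$ be a heaviest of the resulting *pieces*.

For a closed walk, $S$ is the maximum simple cycle of Glorie et al. They leave the chain version implicit.

**Lemma 1.** *If $W$ is a positive local candidate, then $S(W)$ is a positive column.*

*Proof.* Splitting a local candidate gives two local candidates. Indeed, the loop is closed and has at most $K$ arcs, and the remainder is a subsequence with the same ends and at least one arc. Hence every piece is a candidate that cannot be split, that is, a column. The weights of the pieces add up to $\pi(W)>0$, so the heaviest is positive. □

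### 3.2. Pricing When L ≤ K + 2

Table 1 restates the algorithm of Glorie et al., based on Bellman (1958) and Ford (1956), as a maximization. We read the index $L$ in their last step as $L-1$, the last index that they compute.

**Table 1. Bellman–Ford Pricing**

| Step | Action |
|---|---|
| 0 | Set $C^*=\varnothing$. Perform Steps 1–3 for each $s\in N$, with $h=K-1$ if $s\in N_S$ and $h=L-1$ if $s\in N_U$. |
| 1 | Set $P_0(s)=\langle s\rangle$. Leave $P_0(v)$ undefined for $v\ne s$. |
| 2 | For $k=1,\dots,h$ and $v\in N$, let $P_k(v)$ be a heaviest of the defined walks among $P_{k-1}(v)$ and $P_{k-1}(u)\cdot v$, $(u,v)\in A$. |
| 3 | If $s\in N_S$, add to $C^*$ each positive $P_h(v)\cdot s$ with $(v,s)\in A$. If $s\in N_U$, add each positive $P_h(v)$. |

By induction on $k$, removing the last arc, $P_k(v)$ is a heaviest walk from $s$ to $v$ with at most $k$ arcs.

**Theorem 1.** *Let $L\le K+2$, and let $C^*$ be the output of Table 1. Then $D$ has a positive column if and only if $C^*\ne\varnothing$ and $S(c^*)$ is a positive column for every $c^*\in C^*$.*

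*Proof.* The "if" direction is immediate. Conversely, a positive chain from $s$ to $v$ weighs at most as much as $P_h(v)$, and a positive cycle with last arc $(v,s)$ weighs at most as much as $P_h(v)\cdot s$. So $C^*\ne\varnothing$.

Each $c^*\in C^*$ is a positive candidate, and it is local. A closed candidate has at most $K$ arcs in all. A candidate from $N_U$ never returns to its first node, so two visits to a node are at most $L-2\le K$ arcs apart. Lemma 1 now applies. □

**Corollary 1.** *If $L\le K+2$, the pricing problem can be solved in time $O(\max\{K,L\}|N||A|)$.*

*Proof.* Store walks by predecessor pointers. There are at most $\max\{K,L\}|N|$ rounds of Step 2, each taking time $O(|A|)$. It remains to split one output, with $k\le\max\{K,L\}\le|N|$ arcs. This takes $O(k)$ scans of length $O(k)$. □

### 3.3. Pricing for Arbitrary Limits

Lemma 1 holds for all $K$ and $L$, so we only need to confine the search to local candidates. Let $d=\max\{0,L-K-2\}$, and number the positions of a walk from $0$.

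**Definition 6.** A position $i\in\{1,\dots,L-1\}$ is *exposed* if $i\le d$ or $i\ge K+2$. Let $q$ be the number of exposed positions, so that $q\le2d$.

Suppose that a candidate from $N_U$ visits the same node in positions $i$ and $j\ge i+K+1$. Since $i\ge1$ and $j\le L-1$, we have $i\le d$ and $j\ge K+2$. Consequently,

$$\text{a candidate from } N_U \text{ with distinct nodes in its exposed positions is local.}\tag{1}$$

We test distinctness by linear algebra. Identify the nodes with distinct elements of a prime field of order between $|N|$ and $2|N|$. Let $W$ be a walk from $N_U$ with at most $L-1$ arcs, and let $x_1,\dots,x_p$ be the nodes in its exposed positions. Form the $q\times p$ matrix with columns $(1,x_t,\dots,x_t^{q-1})^T$. Define $\varphi(W)$ to be the vector of its $p\times p$ minors, with $\varphi(W)=(1)$ if $p=0$. This vector has at most $2^q$ entries and two useful properties.

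- **(F1)** $\varphi(W)\ne0$ if and only if $x_1,\dots,x_p$ are distinct. Two equal columns make every minor zero, whereas for distinct nodes the top $p$ rows give a nonzero Vandermonde determinant.
- **(F2)** For each $k$ and $v$ there is a linear map that sends $\varphi(W)$ to $\varphi(W\cdot v)$, for every $W$ with $k-1$ arcs that extends to $v$. It is the identity if $k$ is not exposed. Otherwise it is Laplace expansion along the new column.

**Definition 7.** Consider walks from $N_U$ with the same number of arcs. A list $B$ *covers* $W$ if
$$\varphi(W)\in\operatorname{span}\{\varphi(W'):W'\in B,\ \pi(W')\ge\pi(W)\}.$$
To *prune* $B$, scan it in order of nonincreasing weight, keeping a walk only if its vector lies outside the span of the vectors already kept.

The pruned list covers every member of $B$. By substitution, it covers every walk that $B$ covers. Its vectors are linearly independent, so they are nonzero and there are at most $2^q$ of them.

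**Table 2. Amended Pricing**

| Step | Action |
|---|---|
| 0 | Let $C^*$ be the output of Table 1, run for $s\in N_S$ only. |
| 1 | Set $B_0(v)=\{\langle v\rangle\}$ for $v\in N_U$ and $B_0(v)=\varnothing$ for $v\in N_S$. |
| 2 | For $k=1,\dots,L-1$ and $v\in N$, start with $B_k(v)=\varnothing$. For each $(u,v)\in A$ in turn, add the walks $W\cdot v$ with $W\in B_{k-1}(u)$, and prune. |
| 3 | Add to $C^*$ every positive walk in the lists $B_k(v)$. |

When $d=0$, each list holds at most one walk, and Step 2 is again a Bellman–Ford recursion.

**Lemma 2.** *For $0\le k\le L-1$, the list $B_k(v)$ covers every walk from $N_U$ to $v$ with $k$ arcs.*

*Proof.* The case $k=0$ is clear. For $k\ge1$, write the walk as $W\cdot v$, where $W$ ends at $u$. By induction, $\varphi(W)$ is a linear combination of vectors $\varphi(W')$ with $W'\in B_{k-1}(u)$ and $\pi(W')\ge\pi(W)$. By (F2), $\varphi(W\cdot v)$ is the same combination of the vectors $\varphi(W'\cdot v)$, and $\pi(W'\cdot v)\ge\pi(W\cdot v)$. So $W\cdot v$ is covered once the arc $(u,v)$ is processed. Later additions and prunings keep it covered. □

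**Theorem 2.** *Let $K\ge1$ and $L\ge2$ be arbitrary, and let $C^*$ be the output of Table 2. Then $D$ has a positive column if and only if $C^*\ne\varnothing$ and $S(c^*)$ is a positive column for every $c^*\in C^*$.*

*Proof.* Again the "if" direction is immediate. A positive cycle produces an output in Step 0, as in Theorem 1. A positive chain has a nonzero vector by (F1), so by Lemma 2 some listed walk is at least as heavy. Either way, $C^*\ne\varnothing$.

The closed outputs are local. The other outputs have nonzero vectors, so they are local by (F1) and (1). Lemma 1 now applies. □

**Corollary 2.** *For all $K$ and $L$, the pricing problem can be solved deterministically in time $O(K|N||A|+64^dL|A|)$. This is $O(\max\{K,L\}|N||A|)$ whenever $L\le K+2+\frac16\log_2|N|$.*

*Proof.* Step 0 takes time $O(K|N||A|)$, which also suffices to find the prime by trial division. For each $k$ and each arc, Step 2 computes at most $2^q$ new vectors and sorts at most $2^{q+1}$ walks. It then performs Gaussian elimination on at most $2^{q+1}$ vectors of dimension at most $2^q$. The work per $k$ and arc is therefore $O(8^q)=O(64^d)$. Splitting one output takes time $O(\max\{K,L\}^2)$, which is within the bound. The last condition in the statement gives $64^d\le|N|$. □

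## 4. Limits of the Results

### 4.1. Failure When L ≥ K + 3

The following example extends the one that Plaut et al. (2016b) give for $K=3$ and $L=6$, in our notation.

**Proposition 1.** *For every $K\ge1$ and $L\ge K+3$, there is a weighted exchange graph that has a positive column, but in which no output of Table 1 contains the arcs of a positive column.*

*Proof.* Take one unspecified donor $u$ and pairs $z,v_1,\dots,v_{K+1}$. The arcs are $(u,v_1)$, $(u,z)$, $(z,v_2)$, and those of the cycle $v_1\to\dots\to v_{K+1}\to v_1$. Give $(v_{K+1},v_1)$ weight $2$, give $(u,z)$ weight $-1$, and give all other arcs weight $0$.

The chain $\langle u,z,v_2,\dots,v_{K+1},v_1\rangle$ has $K+3$ nodes and weight $1$, so it is a positive column. The only simple cycle has $K+1$ arcs, so there is no closed candidate, and every output starts at $u$.

A positive walk through $z$ begins with $\langle u,z,v_2\rangle$. Replacing $z$ by $v_1$ makes it heavier without changing its ends or its number of arcs. Hence every output avoids $z$. But the columns that avoid $z$ are the chains $\langle u,v_1,\dots,v_j\rangle$, and they all have weight $0$. □

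These weights do occur as reduced costs: use them in the objective and start from an empty master problem with zero dual values. The proposition also shows that no other way of extracting a column from an output could rescue the theorem.

### 4.2. Dependence on L − K

We use two standard facts. Deciding whether a directed graph on $n$ nodes has a Hamiltonian path is NP-hard, and under ETH it cannot be done in time $2^{o(n)}$ (Impagliazzo et al. 2001; Cygan et al. 2015, Chapter 14). The reduction below is a variant of that of Plaut et al. (2016b), who proved the NP-hardness assertion.

**Proposition 2.** *Fix $K\ge1$ and let $L$ be part of the input. The pricing problem is NP-hard, and under ETH it cannot be solved in time $2^{o(d)}|N|^{O(1)}$.*

*Proof.* Let $H$ be a loopless directed graph on $n\ge2$ nodes. Replace each node by a path of $K$ pairs. For each arc $(x,y)$ of $H$, join the last pair of the path of $x$ to the first pair of the path of $y$. Give all these arcs, including those within the paths, weight $1$. Add one unspecified donor, with an arc of weight $2-Kn$ to the first pair of each path, and set $L=Kn+1$.

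Every cycle has at least $2K$ arcs, so none is a column. A chain with $m$ pairs has weight $m+1-Kn$, which is positive only when the chain visits all $Kn$ pairs. Thus a positive column exists if and only if $H$ has a Hamiltonian path. Since $d\le Kn$ and $|N|=Kn+1$, both assertions follow. □

## 5. Conclusions

With arc-additive reduced costs, the pricing theorem of Glorie et al. (2014) holds for all graphs exactly when $L\le K+2$. In that range it follows from one observation: splitting a local candidate gives local candidates of the same total weight. Outside that range the theorem is false, and its running-time corollary cannot hold in general unless P = NP.

The same observation yields an exact algorithm for all limits, whose running time is exponential only in $L-K-2$. Under ETH, such exponential dependence is unavoidable. We have not optimized the base $64$ or tested the amended algorithm computationally.
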